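\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\pa}[1]{\langle #1\rangle}

\begin{document}
\title{Sampling Limits in Output Regulation of\\ Linear Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a linear system with multiplicative noise can be regulated from samples. The system has one input, one output and a non-zero feedthrough. It is non-resonant in the sense of Mellone and Scarciotti and satisfies two generic algebraic conditions. The regulator is an arbitrary causal sampled law, added to a fixed linear continuous-time loop. Let $\alpha$ be the order at which the moments of the zero dynamics cease to decay. We measure the error in a long-run $L^p$ norm, $p\ge2$, and bound the long-run $L^s$ norm of the sampling rate by $1/\varepsilon$, with $p$ and $s\ge1$ not both infinite. If $1/p+1/(2s)>1/\alpha$, the least error is of order $\sqrt\varepsilon$. Otherwise it exceeds a positive constant \emph{independent of $\varepsilon$}, with one exception: for $s=\infty$ and $p=\alpha$ it is at least of order $\varepsilon^{(\alpha-1)/(2\alpha)}$, and this order is attained if the system is stabilisable in the $p$th moment. For finite $p$ the constant lower bound also holds along almost every trajectory. In particular, if $1<\alpha<2$, state-dependent sampling makes the mean-square error arbitrarily small and periodic sampling cannot. If $\alpha\le1$, no sampling rule with finite average rate can.
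\end{abstract}

\section{Introduction}
Output regulation asks for a controller that stabilises a system and makes its output follow the signals of an exogenous system. For linear deterministic systems both its solvability \cite{Davison,FW} and the price imposed by unstable zeros \cite{QD} are well understood.

Mellone and Scarciotti \cite{MS} extended the theory to linear It\^o systems with multiplicative noise; see \cite{MS2} for nonlinear systems. Their ideal regulator uses the Brownian motion. Their implementable regulator estimates it from samples taken with period $\varepsilon$, and its steady-state error is stated to tend to zero almost surely with $\varepsilon$. The key hypothesis is a \emph{non-resonance} condition, which amounts to almost sure exponential stability of the zero dynamics. No moment condition is imposed, and \cite[Example~1]{MS} is offered as evidence that mean-square stability would be too much to ask.

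In this paper we ask how far this approximate regulation can be improved when the error is measured over the whole time axis and both the control law and the sampling times are optimised. The answer depends on a number that non-resonance does not see: the order $\alpha$ at which the moments of the zero dynamics cease to decay \cite{Arnold}. This number governs the power-law tails of linear random recursions \cite{Kesten,Goldie}. Two facts compete. The noise accumulated between samples is proportional to the state, so a finite error at a finite sampling rate forces some moment of the state to be finite. On the other hand, a small error makes the state follow the zero dynamics, along which this moment may diverge.

We consider non-resonant systems with non-zero feedthrough, under two generic conditions. The error is measured in $L^p$, $p\ge2$, and the sampling rate is at most $1/\varepsilon$ in $L^s$, with $p$ and $s$ not both infinite. Thus $s=1$ constrains the average rate and $s=\infty$ the peak rate. The contributions are as follows. 1)~We prove that an error of order $\sqrt\varepsilon$ is achievable if and only if $1/p+1/(2s)>1/\alpha$, and that no better order is possible. 2)~For $s=\infty$ and $p=\alpha$ we prove a lower bound of order $\varepsilon^{(\alpha-1)/(2\alpha)}$, and attain it under a stabilisability assumption. 3)~In all other cases we prove that the error has a positive floor which no sampling rate removes. 4)~For finite $p$ we show that the floor holds for the time average along almost every trajectory. It is therefore present in the almost sure framework of \cite{MS} itself, and it affects one of the systems of \cite[Example~1]{MS}.

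The order $\sqrt\varepsilon$ is classical on a finite horizon. There, state-dependent sampling improves the constant, by replacing a quadratic mean of the diffusion coefficient with a first-order mean \cite{HMR,Fukasawa}. We borrow this way of allocating samples. A constant-factor gain is also the outcome for a scalar integrator with additive noise \cite{AB}. In our setting the sampling rule decides whether the error can tend to zero at all. The closest impossibility result that we know is due to Cetinkaya and Kishida \cite{CK}. They show, by a quadratic certificate, that inputs of small average power cannot keep the second moment of a mean-square unstable system bounded. Propositions~\ref{prop:floor} and~\ref{prop:path} below are of the same type, but cover other moments, including the critical one, control-dependent noise and individual trajectories. Recent sampling thresholds under multiplicative noise \cite{CC,WMLZ} concern stabilisation. Regulation under random sampling and under additive noise is treated in \cite{BFF} and \cite{LW}, respectively.

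Section~\ref{sec:pre} collects the assumptions and some preliminary estimates. Section~\ref{sec:mean} states and solves the rate-constrained problem, and Section~\ref{sec:as} treats its almost sure version. Section~\ref{sec:ex} gives an example and Section~\ref{sec:con} concludes.

\textbf{Notation.} The symbol $|\cdot|$ denotes the Euclidean or the induced norm, and $\wedge$, $\vee$ denote minimum and maximum. The process $\W_t$ is a scalar Brownian motion with respect to a filtration $(\FF_t)$ which satisfies the usual conditions and may carry further randomness. For an integer $j\ge0$, $\E_j$ and $\PP_j$ are conditional on $\FF_j$. We write $\|Y\|_r$ for the $L^r$ norm and $\|Y\|_{r,j}=(\E_j|Y|^r)^{1/r}$. For a random sequence $Y=(Y_j)$,
\[
\av{Y}_r=\limsup_{M\to\infty}\Big(\frac1M\sum_{j<M}\E|Y_j|^r\Big)^{1/r},\qquad
\pa{Y}=\limsup_{M\to\infty}\frac1M\sum_{j<M}Y_j .
\]
We set $\av{Y}_\infty=\limsup_j\|Y_j\|_\infty$ if all the terms are finite, and $\av{Y}_\infty=\infty$ otherwise. The positive constants $c,c_0,c_1,\dots$ are local to each proof. Like the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$, they depend only on the system matrices, the exponents involved and the data $K$, $\bar\kappa$, $K_0$ introduced below.

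\section{Preliminaries}\label{sec:pre}
Consider the system
\begin{equation}\label{eq:sys}
dx_t=(Ax_t+Bu_t+P\omega)dt+(Fx_t+Gu_t+R\omega)d\W_t,\qquad e_t=Cx_t+Du_t+Q\omega,\qquad \dot\omega=S\omega,
\end{equation}
with $x_t\in\RR^n$, $\omega(t)\in\RR^\nu$, $u_t,e_t\in\RR$ and deterministic $(x_0,\omega_0)$. Inputs are progressively measurable and almost surely locally square integrable. We write $X_t=(x_t,\omega(t))$.

\begin{assumption}\label{as:S}
$D\neq0$, and $S$ is diagonalisable with imaginary eigenvalues.
\end{assumption}
We choose coordinates in which $S$ is skew-symmetric, so that $|\omega(t)|=|\omega_0|$. Eliminating $u_t$ gives
\begin{equation}\label{eq:zero}
dx_t=(A_\pi x_t+B_\pi e_t+P_\pi\omega)dt+(F_\pi x_t+G_\pi e_t+R_\pi\omega)d\W_t,
\end{equation}
where $B_\pi=B/D$, $G_\pi=G/D$, $A_\pi=A-B_\pi C$, $F_\pi=F-G_\pi C$, $P_\pi=P-B_\pi Q$ and $R_\pi=R-G_\pi Q$. When $e\equiv0$ we have $dX_t=\mathbf AX_tdt+\mathbf FX_td\W_t$, with
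\[
\mathbf A=\begin{bmatrix}A_\pi&P_\pi\\0&S\end{bmatrix},\qquad
\mathbf F=\begin{bmatrix}F_\pi&R_\pi\\0&0\end{bmatrix}.
\]
Let $\Psi_{t,t'}$ be the transition matrix of this equation. Its upper left block $\Phi_{t,t'}$ is the transition matrix of the \emph{zero dynamics} $dx_t=A_\pi x_tdt+F_\pi x_td\W_t$. The second subscript is omitted when it is zero.

\begin{assumption}[Non-resonance]\label{as:nr}
$\Phi_t$ tends to zero exponentially, almost surely.
\end{assumption}

\begin{remark}
This is the condition of \cite{MS}. As formulated there, it can hold only if $D\ne0$. Indeed, for relative degree $r\ge1$ the matrices used in \cite{MS} satisfy $CA^{r-1}A_\pi=CA^{r-1}F_\pi=0$, so $CA^{r-1}\Phi_t$ is a non-zero constant.
\end{remark}

We now fix a gain $K\in\RR^{1\times n}$ and a number $\bar\kappa\ge0$. They describe the feedback available in continuous time, and both are zero for a purely digital regulator.

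\begin{definition}\label{def:reg}
A \emph{sampled regulator} assigns to each initial condition stopping times $0=\tau_0\le\tau_1\le\cdots\to\infty$ and an input
\begin{equation}\label{eq:reg}
u_t=Kx_t+\int_0^t\kappa(t-t')x_{t'}dt'+w_k(t),\qquad \tau_k\le t<\tau_{k+1}.
\end{equation}
Here $w_k$ is $\mathcal B(\RR_{\ge0})\otimes\FF_{\tau_k}$-measurable, and $\kappa$ is a deterministic $C^1$ kernel with $|\kappa|+|\dot\kappa|\le\bar\kappa$ on $[0,1]$.
\end{definition}

Thus at each sample the regulator may learn the entire past and choose any waveform. The definition includes the approximate full-information regulator of \cite{MS}, with $\kappa=0$. It also includes the approximate output-feedback regulator of \cite{MS} with constant gains: the instantaneous term is absent and $\kappa$ is the impulse response of the observer path. Set
\[
H=C+DK,\qquad \ell=H\begin{bmatrix}F_\pi&R_\pi\end{bmatrix}.
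\]

\begin{assumption}\label{as:gen}
(i) The only subspaces invariant under both $A_\pi$ and $F_\pi$ are $\{0\}$ and $\RR^n$. (ii) No non-zero subspace of $\ker\ell$ is invariant under both $\mathbf A$ and $\mathbf F$.
\end{assumption}

Condition (i) is generic, and automatic if $n=1$. Condition (ii) holds if $(\ell,\mathbf A)$ is observable, so it is generic when $S$ has distinct eigenvalues. It excludes $K=-C/D$, for which the continuous-time loop and a feedforward term give $e\equiv0$ without any sample.

Both conditions are used through the following observation. Let $dY_t=A_1Y_tdt+A_2Y_td\W_t$ with $Y_0$ deterministic, and suppose that $\Lambda Y_t=0$ on $[0,1]$ for a matrix $\Lambda$. Uniqueness of the semimartingale decomposition and continuity give $\Lambda A_1Y_t=\Lambda A_2Y_t=0$ on $[0,1]$. By induction, $\Lambda$ vanishes on the smallest subspace that contains $Y_0$ and is invariant under $A_1$ and $A_2$. In particular, (ii) yields
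\begin{equation}\label{eq:obs}
\E\int_0^1(\ell\Psi_tX)^2dt\gtrsim|X|^2,\qquad X\in\RR^{n+\nu}.
\end{equation}

Assumptions~\ref{as:S}--\ref{as:gen} are in force from now on. Define the moment Lyapunov exponent and the \emph{stability index} of the zero dynamics by
\[
g(r)=\lim_{t\to\infty}\frac1t\log\E|\Phi_t|^r,\qquad \alpha=\sup\{r>0:g(r)<0\}.
\]
Thus $\alpha>2$ means that the zero dynamics are exponentially mean-square stable. The next lemma is a version of known facts on irreducible matrix products \cite{Feng,Protasov}.

\begin{lemma}\label{lem:mom}
We have $0<\alpha\le\infty$ and $g<0$ on $(0,\alpha)$. If $\alpha<\infty$, then $g(\alpha)=0$ and $g>0$ on $(\alpha,\infty)$. For each $r>0$,
\begin{equation}\label{eq:mom}
\E|\Phi_tx|^r\asymp e^{g(r)t}|x|^r,\qquad t\ge0,\ x\in\RR^n.
\end{equation}
If $1\le\alpha<\infty$, there is a norm $|\cdot|_*$ on $\RR^n$ with $\E|\Phi_1x|_*^\alpha=|x|_*^\alpha$ for all $x$.
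\end{lemma}
\begin{proof}
The function $\varphi(t)=\E|\Phi_t|^r$ is submultiplicative, so $g(r)$ exists and $\varphi(t)\ge e^{g(r)t}$. By Assumption~\ref{as:gen}(i) and compactness, $\int_0^1\E|\Lambda\Phi_{t'}x|^rdt'\gtrsim|\Lambda|^r|x|^r$ for all $\Lambda\in\RR^{n\times n}$. Since $\Phi_{t+t',t'}$ is independent of $\Phi_{t'}$ and has the law of $\Phi_t$,
\[
\varphi(t)|x|^r\lesssim\int_0^1\E|\Phi_{t+t'}x|^rdt'\lesssim\E|\Phi_tx|^r .
\]
Applying this twice gives $\varphi(t+t')\ge c\varphi(t)\varphi(t')$. Hence $g(r)$ is finite and $c\varphi(t)\le e^{g(r)t}$, which proves \eqref{eq:mom}.

By the Furstenberg--Kesten theorem \cite{FK}, $t^{-1}\log|\Phi_t|$ and its mean have the same limit along the integers. So $\E\log|\Phi_t|<0$ for some $t$, whence $\varphi(t)<1$ and $g(r)<0$ for small $r$. The claims on the sign of $g$ follow, as $g$ is convex and $g(0)=0$.

Finally, let $V_M(x)=M^{-1}\sum_{T<M}\E|\Phi_Tx|^\alpha$. The norms $V_M^{1/\alpha}$ are uniformly equivalent to $|\cdot|$, so a subsequence converges locally uniformly to a norm $|\cdot|_*$. Since $|\E V_M(\Phi_1x)-V_M(x)|\lesssim|x|^\alpha/M$, dominated convergence completes the proof.
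\end{proof}

We compare trajectories with zero-error motions. Let $\bar x_t(X)$ and $\bar x^j_t$ be the first $n$ components of $\Psi_tX$ and $\Psi_{t,j}X_j$, respectively. The difference $d^j_t=x_t-\bar x^j_t$ solves \eqref{eq:zero} with $\omega=0$ and $d^j_j=0$. With $\delta_j=d^j_{j+1}$, linearity gives
\begin{equation}\label{eq:voc}
x_{j+T}=\bar x^j_{j+T}+\sum_{i<T}\Phi_{j+T,j+i+1}\delta_{j+i}.
\end{equation}
Moreover, for $2\le r<\infty$ and every $\FF_j$-measurable $b\in(0,\infty]$,
\begin{equation}\label{eq:resp}
\E_j\Big[b\wedge\sup_{j\le t\le j+1}|d^j_t|^r\Big]\lesssim\E_j\Big[b\wedge\int_j^{j+1}|e_t|^rdt\Big].
\end{equation}
For $b=\infty$ this follows from the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities. For finite $b$, use the stopping argument of \cite{Lenglart}: switch $e$ off when the integral reaches $b$, apply the case $b=\infty$, and add $b$ times the conditional probability that $b$ is reached.

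\section{Rate-Constrained Problem}\label{sec:mean}
Let $2\le p\le\infty$ and $1\le s\le\infty$, not both infinite. Let $\eta_j$ be the $L^p(j,j+1)$ norm of the path of $e$, and let $N_j$ be the number of sampling times in $(j,j+1]$. The long-run error, the sampling rate and the exponent $q$ are defined by
\[
J_p=\av{\eta}_p,\qquad \rho_s=\av{N}_s,\qquad \frac1q=\frac1p+\frac1{2s}.
\]
Note that $q$ is finite and $1\le q\le p$, with $q=p$ exactly when $s=\infty$. The quantity $J_2$ is the root-mean-square error and $J_\infty$ is the ultimate bound on the error. Periodic sampling has $\rho_\infty<\infty$.

\begin{problem}[Rate-Constrained Output Regulation Problem]\label{pb:mean}
Find, for each small $\varepsilon>0$, a sampled regulator such that the following conditions hold.
\begin{itemize}
\item[\textbf{(S)}] If $\omega_0=0$, then $\E\sup_{t\ge j}|x_t|\le c_\varepsilon\theta_\varepsilon^j|x_0|$ for all $x_0$ and $j$, with $c_\varepsilon<\infty$ and $\theta_\varepsilon<1$.
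\item[\textbf{(R)}] For all $x_0$ and $|\omega_0|=1$, we have $\rho_s\le1/\varepsilon$, and $J_p\to0$ as $\varepsilon\to0$.
\end{itemize}
\end{problem}

Condition \textbf{(S)} implies almost sure exponential convergence. It is not used in any lower bound. The normalisation $|\omega_0|=1$ is only a scaling, and is adopted except when \textbf{(S)} is discussed. For a given initial condition, $\mathcal E_{p,s}(\varepsilon)$ denotes the infimum of $J_p$ subject to \textbf{(S)} and $\rho_s\le1/\varepsilon$.

\subsection{Samples, Error and Size of the State}
We first show that a large state forces either many samples or a large error.

\begin{lemma}\label{lem:unc}
There are constants $\gamma\in(0,1)$ and $m_0\in\mathbb Z_{>0}$ such that, for every sampled regulator, every $j$ and every $\FF_j$-measurable integer $m\ge m_0$,
\begin{equation}\label{eq:unc}
\PP_j\Big(N_j\ge\gamma m\ \text{ or }\ \int_j^{j+1}e_t^2dt\ge\gamma\frac{|X_j|^2}{m}\Big)\ge\gamma .
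\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat deterministic $m$. On $[j,j+1]$ define
\[
y_t=H\bar x^j_t+D\int_j^t\kappa(t-t')\bar x^j_{t'}dt',\qquad
\tilde e_t=e_t-Hd^j_t-D\int_j^t\kappa(t-t')d^j_{t'}dt' .
\]
By \eqref{eq:reg}, for $\tau_k\le t<\tau_{k+1}$,
\begin{equation}\label{eq:pred}
\tilde e_t-y_t=Q\omega(t)+D\int_0^j\kappa(t-t')x_{t'}dt'+Dw_k(t).
\end{equation}
We have $dy_t=\mu_tdt+\sigma_td\W_t$, where $\sigma_t=\ell\Psi_{t,j}X_j$ and
\[
\|\mu_t\|_{2,j}+\|\sigma_t\|_{4,j}\lesssim|X_j|,\qquad \|\sigma_t-\sigma_{t'}\|_{2,j}\lesssim|X_j||t-t'|^{1/2}.
\]
Let $t_i=j+i/m$ and $I_i=(t_i,t_{i+1})$ for $0\le i<m$. By \eqref{eq:obs} and the last estimate, $m^{-1}\sum_i\E_j\sigma_{t_i}^2\gtrsim|X_j|^2$ if $m_0$ is large. Set
\[
Z_i=\sigma_{t_i}\int_{I_i}(\W_t-\W_{t_i})dt,\qquad Z_i'=\int_{I_i}(y_t-y_{t_i})dt-Z_i,
\]
so that $\|Z_i'\|_{2,j}\lesssim|X_j|m^{-2}$. The waveform in force at $t_i$ is $\FF_{t_i}$-measurable. By \eqref{eq:pred} there is therefore an $\FF_{t_i}$-measurable $f_i$ such that
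\[
\int_{I_i}\tilde e_tdt=f_i+Z_i+Z_i'\qquad\text{whenever $I_i$ contains no sampling time.}
\]

Given $\FF_{t_i}$, the variable $Z_i$ is centred Gaussian with variance $\sigma_{t_i}^2/(3m^3)$. By symmetry, $\PP_j(|f_i+Z_i|\ge z)\ge\frac12\PP_j(|Z_i|\ge z)$ for $\FF_j$-measurable $z>0$. The Paley--Zygmund inequality, applied to $Z_i^2$ with $i$ chosen uniformly at random, then gives $c_0\in(0,1)$ such that
\[
\frac1m\sum_i\PP_j\big(|f_i+Z_i|\ge2c_0|X_j|m^{-3/2}\big)\ge4c_0 .
\]
For $m_0$ large, Chebyshev's inequality gives $\PP_j(|Z_i'|>c_0|X_j|m^{-3/2})\le c_0$.

Call $I_i$ \emph{active} if $|f_i+Z_i+Z_i'|\ge c_0|X_j|m^{-3/2}$. The fraction of active intervals has conditional mean at least $3c_0$, so it is at least $2c_0$ with conditional probability at least $c_0$. On this event either $N_j\ge c_0m$, or at least $c_0m$ active intervals contain no sample. In the second case the Cauchy--Schwarz inequality gives $\int_j^{j+1}\tilde e^2\ge c_0^3b$, where $b=|X_j|^2/m$.

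It remains to pass from $\tilde e$ to $e$. Let $\gamma\le c_0$ and let $\varpi$ be the left-hand side of \eqref{eq:unc}. Since $\int\tilde e^2\lesssim\int e^2+\sup|d^j|^2$ on $[j,j+1]$, estimate \eqref{eq:resp} gives
\[
c_0^3b\,\PP_j\Big(\int\tilde e^2\ge c_0^3b\Big)\le\E_j\Big[b\wedge\int\tilde e^2\Big]\lesssim\E_j\Big[b\wedge\int e^2\Big]\le b(\gamma+\varpi).
\]
Hence $c_0\le\varpi+c_1(\gamma+\varpi)$, which implies $\varpi\ge\gamma$ for $\gamma=c_0/(1+2c_1)$.
\end{proof}

\begin{corollary}\label{cor:unc}
If $\rho_s<\infty$, then $\av{X}_q\lesssim(1+\rho_s)^{1/2}J_p$.
\end{corollary}
\begin{proof}
Take $m=m_0+\lceil2\gamma^{-2}\E_jN_j\rceil$. Markov's inequality gives $\PP_j(N_j\ge\gamma m)\le\gamma/2$, so the second event in \eqref{eq:unc} has conditional probability at least $\gamma/2$. Thus $|X_j|^2\lesssim(1+\E_jN_j)\,\E_j\eta_j^2$. Take square roots, and apply H\"older's inequality with exponents $2s$ and $p$, followed by Jensen's inequality.
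\end{proof}

\subsection{The Cost of a Finite Moment}
We now bound the error needed to keep a moment of order $q\ge\alpha$ finite. Sampling plays no role here, and in this subsection $p$ and $q$ are any exponents with $2\le p<\infty$ and $1\vee\alpha\le q\le p$. Set
\[
a_T=e^{g(q)T}\quad\text{if }q>\alpha,\qquad a_T=T\quad\text{if }q=\alpha .
\]
We show that the $q$th moment of the first term of \eqref{eq:voc} grows at least like $a_T$. If $p>\alpha$, that of the second term grows at most like $a_T$, with a factor controlled by the error.

\begin{lemma}\label{lem:grow}
There is a positive integer $T_1$ such that $\E|\bar x_T(X)|^q\gtrsim a_T$ for all positive multiples $T$ of $T_1$ and all $X=(x,\omega)$ with $|\omega|=1$.
\end{lemma}
\begin{proof}
The random vector
\[
\bar x_1-\E\bar x_1=\int_0^1e^{A_\pi(1-t)}\begin{bmatrix}F_\pi&R_\pi\end{bmatrix}\Psi_tX\,d\W_t
\]
is linear in $X$ and, by \eqref{eq:obs}, non-zero for $X\ne0$. So $\|\bar x_1-\E\bar x_1\|_r\gtrsim|X|\ge1$ for each $r\ge1$. If $\mathcal G$ is generated by the Brownian increments after time $1$, then $\bar x_T-\E[\bar x_T|\mathcal G]=\Phi_{T,1}(\bar x_1-\E\bar x_1)$. Conditional expectation is a contraction in $L^r$, so \eqref{eq:mom} yields
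\begin{equation}\label{eq:grow}
\E|\bar x_T(X)|^r\gtrsim e^{g(r)T},\qquad T\ge1 .
\end{equation}
This settles the case $q>\alpha$.

Let $q=\alpha\ge1$, $\beta=\alpha-\frac12$ and $V(x)=|x|_*^\alpha-|x|_*^\beta$. As $g(\beta)<0$, we can choose an integer $T_0$ with $\E|\Phi_{T_0}x|_*^\beta\le2^{-\beta-1}|x|_*^\beta$. The moments of $\bar x_{T_0}-\Phi_{T_0}x$ are bounded uniformly in $X$. From
\[
|y+z|_*^\alpha\ge|y|_*^\alpha-\alpha|y|_*^{\alpha-1}|z|_*,\qquad |y+z|_*^\beta\le2^\beta(|y|_*^\beta+|z|_*^\beta)
\]
and Lemma~\ref{lem:mom} we obtain
\[
\E V(\bar x_{T_0})\ge V(x)+\tfrac12|x|_*^\beta-c(1+|x|_*^{\alpha-1}).
\]
Since $\beta>\alpha-1$, there is $V_0>0$ such that the right-hand side is at least $V(x)+2$ whenever $V(x)\ge V_0$. Let $U=V\vee(V_0+1)$. If $V(x)\ge V_0$, then $\E U(\bar x_{T_0})\ge U(x)+1$. Otherwise $U(x)=V_0+1$ is the minimum of $U$. Hence $U(\bar x_{kT_0})$, $k\ge0$, is a submartingale.

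By \eqref{eq:grow} with $r>\alpha$, there is $k\ge1$ such that, for every $X$, the vector $\bar x_{kT_0}$ lies outside the bounded set $\{V\le V_0+1\}$ with positive probability. The continuous function $X\mapsto\E U(\bar x_{kT_0}(X))-U(x)$ is therefore positive on the compact set $\{V(x)\le V_0,\ |\omega|=1\}$. It is at least $1$ when $V(x)>V_0$, so it is bounded below by some $c_1>0$. The Markov property now gives $\E U(\bar x_{ikT_0})\ge c_1i$ for all $i$. Since $U\le|\cdot|_*^\alpha+V_0+1$, a large multiple of $kT_0$ serves as $T_1$.
\end{proof}

\begin{lemma}\label{lem:acc}
Let $p>\alpha$. For each integer $T\ge1$ there are deterministic weights $\lambda_0,\dots,\lambda_{T-1}\ge0$, with sum one, such that for all $j$ and all $\FF_{i+1}$-measurable vectors $\zeta_i$,
\[
\E_j\Big|\sum_{i<T}\Phi_{j+T,j+i+1}\zeta_{j+i}\Big|^q\lesssim a_T\Big(\sum_{i<T}\lambda_i\E_j|\zeta_{j+i}|^p\Big)^{q/p}.
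\]
\end{lemma}
\begin{proof}
Let $z_i=\|\zeta_{j+i}\|_{p,j}$, $y_0=0$ and $y_{i+1}=\Phi_{j+i+1,j+i}y_i+\zeta_{j+i}$. The sum to be estimated is $y_T$. By Minkowski's inequality, independence and \eqref{eq:mom},
\begin{equation}\label{eq:mink}
\|y_i\|_{r,j}\lesssim\sum_{k<i}e^{g(r)(i-k)/r}z_k,\qquad 1\le r\le p .
\end{equation}
If $q>\alpha$, take $r=q$ and $\lambda_k$ proportional to $e^{-g(q)k/q}$, and apply Jensen's inequality.

If $q=\alpha$, take $\lambda_k=1/T$. It suffices to prove $\E_j|y_T|^\alpha\lesssim\sum_{i<T}z_i^\alpha$, which for $\alpha=1$ is \eqref{eq:mink}. For $\alpha>1$ let $\beta=1\vee\frac{(\alpha-1)p}{p-1}$, and note that $\beta<\alpha$ because $p>\alpha$. The inequality $|y+z|_*^\alpha\le|y|_*^\alpha+c(|y|^{\alpha-1}|z|+|z|^\alpha)$, Lemma~\ref{lem:mom} and H\"older's inequality give
\[
\E_j|y_{i+1}|_*^\alpha-\E_j|y_i|_*^\alpha\lesssim\|y_i\|_{\beta,j}^{\alpha-1}z_i+z_i^\alpha\lesssim\|y_i\|_{\beta,j}^\alpha+z_i^\alpha .
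\]
For $r=\beta$ the kernel in \eqref{eq:mink} is summable. Young's convolution inequality yields $\sum_{i<T}\|y_i\|_{\beta,j}^\alpha\lesssim\sum_{i<T}z_i^\alpha$, and summing over $i$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:floor}
Let $p>\alpha$. Every input, sampled or not, for which $\av{x}_q<\infty$ satisfies $J_p\gtrsim1$. The constant does not depend on the value of $\av{x}_q$.
\end{proposition}
\begin{proof}
Let $T$ be a positive multiple of $T_1$. By \eqref{eq:voc}, \eqref{eq:resp}, Lemmas~\ref{lem:grow} and~\ref{lem:acc} and Jensen's inequality,
\[
a_T\lesssim\E|x_{j+T}|^q+a_T\Big(\sum_{i<T}\lambda_i\E\eta_{j+i}^p\Big)^{q/p}.
\]
Averaging over $j$ gives $a_T\lesssim\av{x}_q^q+a_TJ_p^q$. Divide by $a_T$ and let $T\to\infty$.
\end{proof}

\subsection{Design of the Regulators}
We return to the exponent $q$ determined by $p$ and $s$. All our regulators have $\kappa=0$ and $Dw_k(t)=v_k-Hx_{\tau_k}-Q\omega(t)$, for a scalar $v_k$. Then
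\begin{equation}\label{eq:hold}
e_t=H(x_t-x_{\tau_k})+v_k,\qquad \tau_k\le t<\tau_{k+1}.
\end{equation}
We need a small-gain estimate.

\begin{lemma}\label{lem:sg}
Fix $1\le r<\alpha$ and a positive integer $T_2$. There are $\vartheta\in(0,1]$ and $\theta<1$ with the following property. Suppose that $\|e_t\|_{r\vee2,j}\le\vartheta|X_j|$ whenever $j$ is a multiple of $T_2$ and $j\le t<j+T_2$. Then \textbf{(S)} holds and, for all multiples $j$ and $T$ of $T_2$,
\[
\|x_{j+T}\|_{r,j}\lesssim\theta^T|x_j|+|\omega_0| .
\]
The implicit constant may depend on $T_2$.
\end{lemma}
\begin{proof}
By \eqref{eq:resp} on an interval of length $T_2$,
\[
\Big\|\sup_{j\le t\le j+T_2}|x_t-\Phi_{t,j}x_j|\Big\|_{r,j}\lesssim|\omega_0|+\vartheta|x_j| .
\]
Let $\chi_k=\|x_{j+kT_2}\|_{r,j}$. Since $\|\Phi_t\|_r$ decays exponentially, there are $c$ and $\theta_0<1$, independent of $\vartheta$, such that
\[
\chi_k\le\bar\chi_k:=c\theta_0^k\chi_0+c\sum_{i<k}\theta_0^{k-1-i}(|\omega_0|+\vartheta\chi_i).
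\]
Then $\bar\chi_{k+1}\le(\theta_0+c\vartheta)\bar\chi_k+c|\omega_0|$, and we choose $\vartheta$ with $\theta_0+c\vartheta<1$. For $\omega_0=0$, summing the suprema over consecutive intervals gives \textbf{(S)}.
\end{proof}

Suppose that, on an interval of fixed length starting with a sample at $j$, the samples have an $\FF_j$-measurable constant spacing $h\le1$. Suppose also that $v_k$ is a linear function, with bounded gain, of $x_{\tau_k}$ or of the value at $\tau_k$ of the solution of a fixed homogeneous linear It\^o equation started from $x_j$. The BDG and Gronwall inequalities then give, for each finite $r\ge2$, the standard estimates
\begin{equation}\label{eq:inc}
\|\sup\nolimits_t|X_t|\|_{r,j}\lesssim|X_j|,\qquad \|x_t-x_{\tau(t)}\|_{r,j}\lesssim\sqrt h\,|X_j|
\end{equation}
on that interval, where $\tau(t)$ is the last sampling time not after $t$.

\begin{proposition}\label{prop:sub}
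Let $q<\alpha$. For all small $h>0$ there is a regulator \eqref{eq:hold} with $v_k=0$ which satisfies \textbf{(S)}, $\rho_s\lesssim1/h$ and $J_p\lesssim\sqrt h$. If $s=\infty$, its sampling is periodic.
\end{proposition}
\begin{proof}
\emph{Case $p<\infty$.} Sample at the times $j+i/N_j$, $0\le i\le N_j$, where
\begin{equation}\label{eq:rule}
N_j=\big\lceil h^{-1}(1+|x_j|)^{q/s}\big\rceil .
\end{equation}
By \eqref{eq:inc}, $\|e_t\|_{r,j}\lesssim N_j^{-1/2}|X_j|\le\sqrt h|X_j|$ on $[j,j+1)$. So Lemma~\ref{lem:sg} applies for small $h$, with $T_2=1$ and any fixed exponent in $[q,\alpha)$. It gives \textbf{(S)} and $\av{X}_q\lesssim1$. Since $|X_j|\ge1$ and $1-q/(2s)=q/p$, for each fixed finite $r\ge p$ we have
\begin{equation}\label{eq:balance}
N_j\lesssim h^{-1}|X_j|^{q/s},\qquad \|\eta_j\|_{r,j}\lesssim\sqrt h\,|X_j|^{q/p}.
\end{equation}
The bounds on $\rho_s$ and $J_p$ follow.

\emph{Case $p=\infty$.} Here $q=2s$. Sample at the integers and, within $(j,j+1)$, whenever $|e_t|$ reaches $\sqrt h(1\wedge|X_j|)$. If $X_j=0$, the state stays at zero and no extra sample is taken. The sampling times cannot accumulate. Indeed, up to such a time $x_t$ would solve \eqref{eq:zero} with a bounded input and would thus have a limit, whereas $Hx_t$ changes by a fixed positive amount between samples.

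Since $|e_t|\le\sqrt h|X_j|$, Lemma~\ref{lem:sg} gives \textbf{(S)} and $\av{X}_{2s}\lesssim1$. For $|\omega_0|=1$ the threshold is $\sqrt h\le1$, so $J_\infty\le\sqrt h$. Between samples $de_t=\mu_tdt+\sigma_td\W_t$, with $|\mu_t|+|\sigma_t|\lesssim|X_t|$. Summing It\^o's formula for $e_t^2$ over the sampling intervals gives
\[
(N_j-1)h\le\int_j^{j+1}(2e_t\mu_t+\sigma_t^2)dt+2\int_j^{j+1}e_t\sigma_td\W_t .
\]
By the BDG inequality and \eqref{eq:resp}, $\|N_j\|_s\lesssim h^{-1}\|X_j\|_{2s}^2$. Hence $\rho_s\lesssim1/h$.
\end{proof}

When $q\ge\alpha$ the regulator must spend some error on stabilising the state. The following assumption is used only for these upper bounds.

\begin{assumption}\label{as:stab}
$p<\infty$, and there is $K_0$ such that $\|\Theta_t\|_p$ decays exponentially, where $\Theta$ is the transition matrix of $dx_t=(A+BK_0)x_tdt+(F+GK_0)x_td\W_t$.
\end{assumption}

\begin{proposition}\label{prop:crit}
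Let Assumption~\ref{as:stab} hold. For all small $h$ with $1/h$ an integer, there is a regulator with sampling period $h$ which satisfies \textbf{(S)} and $J_p\lesssim1$. If $p=\alpha$, there is one which satisfies \textbf{(S)} and $J_p\lesssim h^{(\alpha-1)/(2\alpha)}$.
\end{proposition}
\begin{proof}
Let $L=C+DK_0$, so that $A_\pi+B_\pi L=A+BK_0$ and $F_\pi+G_\pi L=F+GK_0$. For the first claim take $v_k=Lx_{\tau_k}$. By \eqref{eq:inc}, $\|e_t-Lx_t\|_{p,j}\lesssim\sqrt h|X_j|$. The proof of Lemma~\ref{lem:sg} applies with $\Theta$, $e-Lx$ and $p$ in place of $\Phi$, $e$ and $r$. It gives \textbf{(S)} and $\av{X}_p\lesssim1$, hence $J_p\lesssim1$.

Now let $p=\alpha\ge2$. We stabilise only a fraction $\mu\in(0,1]$ of the state. Choose an integer $T_2$ with $\E|\Theta_{T_2}x|_*^\alpha\le2^{-\alpha}|x|_*^\alpha$. For $j$ a multiple of $T_2$, set on $[j,j+T_2)$
\[
z_t=\Theta_{t,j}x_j,\qquad v_k=\mu Lz_{\tau_k}.
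\]
The process $(1-\mu)\Phi_{t,j}x_j+\mu z_t$ starts from $x_j$ and solves \eqref{eq:zero} with $\omega=0$ and input $\mu Lz_t$. By \eqref{eq:inc} and its analogue for $z$, we have $\|e_t-\mu Lz_t\|_{\alpha,j}\lesssim\sqrt h|X_j|$, uniformly in $\mu$. Linearity, \eqref{eq:resp} and Minkowski's inequality therefore give
\[
\big(\E_j|x_{j+T_2}|_*^\alpha\big)^{1/\alpha}\le(1-\mu/2+c_1\sqrt h)|x_j|_*+c_1|\omega_0| .
\]
Choose $\mu=4c_1\sqrt h$. Then $\|e_t\|_{\alpha,j}\lesssim\sqrt h|X_j|$, so Lemma~\ref{lem:sg} with $r=\alpha-1$ gives \textbf{(S)} and $\limsup_j\E|X_j|^{\alpha-1}\lesssim1$ along multiples of $T_2$. Raising the last display to the power $\alpha$ yields, for $|\omega_0|=1$,
\[
\E|x_{j+T_2}|_*^\alpha\le(1-\mu/4)\E|x_j|_*^\alpha+c_2\E|X_j|^{\alpha-1}.
\]
Thus $\limsup_j\E|X_j|^\alpha\lesssim h^{-1/2}$ along the same times, and $J_\alpha^\alpha\lesssim h^{\alpha/2}h^{-1/2}$.
\end{proof}

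\begin{remark}
Only the last regulator uses the past of the Brownian motion, as Definition~\ref{def:reg} permits. This can be avoided by randomisation, following \cite{DS}. For the given initial condition, draw $v_k$ from its conditional law given $x_{\tau_k}$ in the original closed loop. By induction on $k$ the law of $(x_{\tau_k},v_k)$ is unchanged, hence so is the law of $(x,e)$ on each sampling interval. This preserves $J_p$ and \textbf{(S)}.
\end{remark}

\subsection{Solution to the Rate-Constrained Problem}
We can now combine the lower and upper bounds.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:S}--\ref{as:gen} hold and $|\omega_0|=1$. Let $2\le p\le\infty$ and $1\le s\le\infty$, not both infinite, and $1/q=1/p+1/(2s)$. The following hold for all small $\varepsilon$, with constants independent of the initial condition.
\begin{itemize}
\item[(a)] If $q<\alpha$, then $\mathcal E_{p,s}(\varepsilon)\asymp\varepsilon^{1/2}$.
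\item[(b)] If $q=p=\alpha$, then $\mathcal E_{p,s}(\varepsilon)\gtrsim\varepsilon^{(\alpha-1)/(2\alpha)}$. Under Assumption~\ref{as:stab} this is the exact order.
\item[(c)] If $q\ge\alpha$ and $p>\alpha$, there is $c_*>0$ such that every sampled regulator with $\rho_s<\infty$ has $J_p\ge c_*$. Thus Problem~\ref{pb:mean} is not solvable. Under Assumption~\ref{as:stab}, $\mathcal E_{p,s}(\varepsilon)\asymp1$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:sub} and~\ref{prop:crit} with a suitable $h\asymp\varepsilon$. For the lower bounds we may assume $J_p<\infty$.

(a) Since $|X_j|\ge1$, Corollary~\ref{cor:unc} gives $1\lesssim\varepsilon^{-1/2}J_p$.

(b) Let $T$ be a positive multiple of $T_1$. Lemma~\ref{lem:grow}, \eqref{eq:voc}, \eqref{eq:mom}, \eqref{eq:resp} and Minkowski's inequality give
\[
T\lesssim\E|x_{j+T}|^\alpha+\Big(\sum_{i<T}\|\eta_{j+i}\|_\alpha\Big)^\alpha\le\E|x_{j+T}|^\alpha+T^{\alpha-1}\sum_{i<T}\E\eta_{j+i}^\alpha .
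\]
Averaging over $j$ and using Corollary~\ref{cor:unc}, we get $T\lesssim(\varepsilon^{-\alpha/2}+T^\alpha)J_\alpha^\alpha$. The choice $T=T_1\lceil\varepsilon^{-1/2}\rceil$ yields $J_\alpha^\alpha\gtrsim\varepsilon^{(\alpha-1)/2}$.

(c) Corollary~\ref{cor:unc} gives $\av{x}_q<\infty$. For finite $p$ apply Proposition~\ref{prop:floor}. For $p=\infty$ apply it with the exponent $q+1$ in place of $p$, and use $J_\infty\ge J_{q+1}$.
\end{proof}

The pairs $(p,s)=(2,\infty)$, $(2,1)$ and $(\infty,1)$ give the following statements.

\begin{corollary}
Let Assumptions~\ref{as:S}--\ref{as:gen} hold.
\begin{itemize}
\item[1)] With periodic sampling, the root-mean-square error can be made arbitrarily small if $\alpha>2$ and cannot if $\alpha<2$. If $\alpha=2$ and the system is mean-square stabilisable, its optimal order is $\varepsilon^{1/4}$.
\item[2)] With a finite average sampling rate, it can be made arbitrarily small if and only if $\alpha>1$.
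\item[3)] With a finite average sampling rate, the ultimate bound $J_\infty$ can be made arbitrarily small if and only if $\alpha>2$.
\end{itemize}
\end{corollary}

\section{Almost Sure Rate-Constrained Problem}\label{sec:as}
A lower bound on an expectation could be due to rare trajectories. We now show that the floor in Theorem~\ref{th:main}(c) is not. Let $p<\infty$ and consider the random variables
\[
\hat J_p=\pa{\eta^p}^{1/p},\qquad \hat\rho_s=\pa{N^s}^{1/s}\ \ (s<\infty),\qquad \hat\rho_\infty=\limsup_jN_j,\qquad \Xi=\sup_{b\in\mathbb Z_{>0}}\pa{b\wedge|X|^q}.
\]

\begin{problem}[Almost Sure Rate-Constrained Output Regulation Problem]\label{pb:as}
Solve Problem~\ref{pb:mean} with $\hat\rho_s$ and $\hat J_p$ in place of $\rho_s$ and $J_p$, the requirements in \textbf{(R)} holding almost surely.
\end{problem}

We use the strong law for martingale differences bounded in $L^r$, $r>1$ \cite[Theorem~2.18]{HH}. Applied to each residue class modulo $T$, it shows that if $Y_j$ is $\FF_{j+T}$-measurable and $\sup_j\|Y_j\|_r<\infty$, then
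\begin{equation}\label{eq:lln}
\frac1M\sum_{j<M}(Y_j-\E_jY_j)\to0\qquad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:pathunc}
For every sampled regulator, $\Xi<\infty$ almost surely on the event $\{\hat\rho_s<\infty,\ \hat J_p<\infty\}$.
\end{lemma}
\begin{proof}
If $s<\infty$, apply Lemma~\ref{lem:unc} with $m=m_0+\lceil|X_j|^{q/s}\rceil\asymp|X_j|^{q/s}$. Each of the two events in \eqref{eq:unc} implies $N_j^s+\eta_j^p\gtrsim|X_j|^q$. Thus
\[
b\wedge|X_j|^q\lesssim\E_j[b\wedge(N_j^s+\eta_j^p)],
\]
and \eqref{eq:lln} gives $\Xi\lesssim\hat\rho_s^s+\hat J_p^p$.

If $s=\infty$, then $q=p$ and, for each deterministic $m\ge m_0$,
\[
b\wedge|X_j|^p\lesssim\E_j\big[b\mathbf 1\{N_j\ge\gamma m\}+b\wedge(m^{p/2}\eta_j^p)\big].
\]
By \eqref{eq:lln}, $\Xi\lesssim m^{p/2}\hat J_p^p$ on $\{\hat\rho_\infty<\gamma m\}$. These events cover $\{\hat\rho_\infty<\infty\}$.
\end{proof}

\begin{proposition}\label{prop:path}
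Let $q\ge\alpha$ and $p>\alpha$. For every input, $\hat J_p\gtrsim1$ almost surely on $\{\Xi<\infty\}$, with a deterministic constant.
\end{proposition}
\begin{proof}
Fix a positive multiple $T$ of $T_1$ and a positive integer $b_0$. By Lemma~\ref{lem:grow} and Dini's theorem, there is an integer $b_1=b_1(T,b_0)$ such that
\[
\E[b_1\wedge|\bar x_T(X)|^q]\gtrsim a_T\qquad\text{whenever }|X|^q\le b_0,\ |\omega|=1,
\]
with half the constant of that lemma. For a further positive integer $b_2$ set
\[
\zeta_i=\delta_i\mathbf 1\{|\delta_i|^p\le b_2\},\qquad \xi_{j,i}=\E_j[b_2\wedge\eta_{j+i}^p].
\]
By \eqref{eq:resp}, $\E_j|\zeta_{j+i}|^p+b_2\PP_j(\zeta_{j+i}\ne\delta_{j+i})\lesssim\xi_{j,i}$. By \eqref{eq:voc},
\[
b_1\wedge|\bar x^j_{j+T}|^q\lesssim b_1\wedge|X_{j+T}|^q+\Big|\sum_{i<T}\Phi_{j+T,j+i+1}\zeta_{j+i}\Big|^q+b_1\sum_{i<T}\mathbf 1\{\zeta_{j+i}\ne\delta_{j+i}\}.
\]
Taking $\E_j$ and using Lemma~\ref{lem:acc} gives
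\[
a_T\mathbf 1\{|X_j|^q\le b_0\}\lesssim\E_j[b_1\wedge|X_{j+T}|^q]+a_T\Big(\sum_{i<T}\lambda_i\xi_{j,i}\Big)^{q/p}+\frac{b_1}{b_2}\sum_{i<T}\xi_{j,i}.
\]
We now average over $j$. The indices with $|X_j|^q>b_0$ have upper density at most $\Xi/b_0$. By \eqref{eq:lln}, the first term on the right has upper average at most $\Xi$, and $\pa{\xi_{\cdot,i}}\le\hat J_p^p$. With Jensen's inequality for the middle term,
\[
a_T(1-\Xi/b_0)\lesssim\Xi+a_T\hat J_p^q+\frac{b_1}{b_2}T\hat J_p^p .
\]
Almost surely this holds for all the countably many $(T,b_0,b_2)$, with the same constant. On $\{\Xi<\infty,\ \hat J_p<\infty\}$, let $b_2$, $b_0$ and $T$ tend to infinity, in this order.
\end{proof}

\begin{theorem}\label{th:as}
Let Assumptions~\ref{as:S}--\ref{as:gen} hold, $|\omega_0|=1$, $2\le p<\infty$, $1\le s\le\infty$ and $1/q=1/p+1/(2s)$.
\begin{itemize}
\item[(a)] If $q<\alpha$, then Problem~\ref{pb:as} is solvable, with $\hat J_p\lesssim\sqrt\varepsilon$ almost surely.
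\item[(b)] If $q\ge\alpha$ and $p>\alpha$, there is $c_*>0$ such that every sampled regulator satisfies
\[
\PP\big(\hat\rho_s<\infty\ \text{ and }\ \hat J_p<c_*\big)=0 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) follows from Lemma~\ref{lem:pathunc} and Proposition~\ref{prop:path}. For (a) use the rule \eqref{eq:rule} and fix $q'\in(q,\alpha)$. For small $h$, Lemma~\ref{lem:sg} gives $\sup_j\|X_j\|_{q'}<\infty$, and an integer $T$ with $\E_j|x_{j+T}|^q\le\frac12|x_j|^q+c$. By \eqref{eq:lln}, almost surely,
\[
\sum_{j<M}|x_j|^q\le\sum_{j<M}|x_{j+T}|^q+O(1)\le\frac12\sum_{j<M}|x_j|^q+cM+o(M).
\]
Thus $\pa{|X|^q}\lesssim1$. By \eqref{eq:balance} with $r=pq'/q$, the variables $\eta_j^p$ are bounded in $L^{q'/q}$. Hence \eqref{eq:lln} and \eqref{eq:balance} give $\hat J_p\lesssim\sqrt h$ and $\hat\rho_s\lesssim1/h$. Choose a suitable $h\asymp\varepsilon$.
\end{proof}

\begin{remark}
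Theorem~\ref{th:as}(b) does not contradict convergence of the error to zero at each fixed time as $\varepsilon\to0$. It shows that this limit cannot be exchanged with the time average, for the regulators of \cite{MS} with fixed gains or for any other regulator in Definition~\ref{def:reg}.
\end{remark}

\section{Example}\label{sec:ex}
Consider the scalar family of \cite[Example~1]{MS}, namely $A=0.2$, $B=0.5$, $F=0.3$, $G=0.2$, $D=0.1$ and $S=0$, with $C$ as a parameter. We track a unit reference, so $P=R=0$, $Q=-1$ and $\omega=1$. We fix any $K\ne-10C$. Then
\[
A_\pi=0.2-5C,\qquad F_\pi=0.3-2C,\qquad B_\pi=P_\pi=5,\qquad G_\pi=R_\pi=2 .
\]
Since $A_\pi R_\pi-F_\pi P_\pi=-1.1\neq0$, Assumption~\ref{as:gen} holds whenever $F_\pi\ne0$. Assumption~\ref{as:stab} holds for all finite $p$ with $K_0=-1.5$. We have $g(r)=rA_\pi+\frac12r(r-1)F_\pi^2$, so $\alpha=1-2A_\pi/F_\pi^2$ in the non-resonant case. Theorem~\ref{th:main} gives the following optimal orders of the root-mean-square error.
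\begin{center}
\begin{tabular}{cccc}
$C$&$\alpha$&periodic sampling&finite average rate\\\hline
$0.5$&$\approx10.4$&$\varepsilon^{1/2}$&$\varepsilon^{1/2}$\\
$(11.2+\sqrt{117.6})/8\approx2.76$&$2$&$\varepsilon^{1/4}$&$\varepsilon^{1/2}$\\
$5$&$\approx1.53$&$1$&$\varepsilon^{1/2}$\\
$-5$&$\approx0.52$&$1$&$1$
\end{tabular}
\end{center}
The last row is the system used in \cite{MS} to illustrate that almost sure stability of the zero dynamics suffices.

For periodic sampling the floor can be bounded explicitly. Suppose that $a=2A_\pi+F_\pi^2>0$ and let $\chi=a/29.4$. Since $(5+2F_\pi)^2-4a=29.4$, the quadratic form
\begin{equation}\label{eq:form}
e^2+\chi\big[2x(A_\pi x+5e)+(F_\pi x+2e)^2\big]
\end{equation}
has zero discriminant and is non-negative. If $\rho_\infty$ and $J_2$ are finite, Corollary~\ref{cor:unc} and \eqref{eq:resp} bound the time average of $\E x_t^2$. We can thus choose horizons $M\to\infty$ along which $\E x_M^2/M\to0$ and the time-averaged first and second moments of $(x,e)$ converge. Denote the limiting means by $m_x$ and $m_e$.

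The mean drift vanishes, so $m_e=(C-0.04)m_x-1$ and the mean diffusion coefficient is $0.22m_x$. By It\^o's formula for $x^2$, the bracket in \eqref{eq:form}, evaluated at $(x-m_x,e-m_e)$, has limiting mean $-(0.22m_x)^2$. The limiting variance of $e$ is therefore at least $0.0484\chi m_x^2$. Minimising over $m_x$,
\[
J_2^2\ge\big((C-0.04)m_x-1\big)^2+0.0484\chi m_x^2\ge\frac{0.0484\chi}{(C-0.04)^2+0.0484\chi}.
\]
At every sampling period, the root-mean-square error thus exceeds $5.4\%$ of the reference for $C=5$ and $10\%$ for $C=-5$.

\section{Conclusions}\label{sec:con}
For generic non-resonant systems with non-zero feedthrough, we have found when sampling can make the long-run tracking error small, and at which order. The answer is determined by comparing the stability index of the zero dynamics with the exponent $q$. Beyond the threshold no increase of the sampling rate removes the error, and for finite $p$ this is so along almost every trajectory. We have not treated error norms with $p<2$, the almost sure problem at $q=p=\alpha$, or systems with $D=0$. Reducible zero dynamics, such as those of the circuit in \cite{MS}, are also outside our assumptions.

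\end{document}
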